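# Damping in Newton's Method for Convex Programming

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** The problem treated here is to minimize a convex function $F$, known only through its support planes, on a compact convex set $K\subset E_n$. CHENEY-GOLDSTEIN [1], who regarded it as Newton's method, and KELLEY [2] proposed to minimize the maximum of the planes found so far and to take the next plane at the minimizing point $z_k$. The number of cycles can be exponential in $n$ [3, § 3.3.2].

The last algorithm of [1] (§ 25) suggests a remedy: search along the line from the current point toward $z_k$ instead of jumping to $z_k$. Damping of this kind is now widely used under the names *smoothing* and *in-out separation*; see WENTGES [4], NEAME [5], BEN-AMEUR-NETO [6], and [7, 8]. Its attraction is that the auxiliary program is left untouched, and only the points at which planes are taken are changed. For non-smooth $F$, I know of no bound on the number of cycles that distinguishes these methods from the undamped one. The question is whether averaging the points $z_k$ can make the method polynomial.

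The principal result (§ 14) is that it can, if the weights of the average are perturbed afresh at random in each cycle. Suppose that $K$ has interior points. With probability at least $1-\beta$, Algorithm B below reduces the gap between its upper and lower bounds by a factor $\varepsilon$ in
$$O\big(n\log(n/\varepsilon)\big)$$
cycles, the $k$-th of which uses $O(n^3+n^2\log(k/\beta))$ planes. No smoothness, Lipschitz constant or Haar condition enters, and ties may be broken arbitrarily. The corresponding bound for a prescribed starting simplex cannot be improved by any averaging method by more than a factor of order $\log n$ (§ 15).

The customary rules, which follow a single trajectory, behave quite differently. Let $F$ have slopes at most $M$, let $K$ lie in a ball of radius $R$, and let all planes be retained. A suitable constant step then gives, in $N$ cycles and in every dimension, a gap of at most
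$$(\pi+o(1))\,MR/\ln N$$
(§ 9). When the dimension is unrestricted, no averaging method improves the constant $\pi$ (§ 10). In dimension $n$, every deterministic step rule, and also the exact line search, can be held at an error of order $MR/\ln N$ for $N$ as large as $\exp(cn^{1/3})$ (§ 11).

Efficient methods which abandon the auxiliary program of [1, 2] are well known. Some replace it by a stabilized or norm-based problem [9, 10, 11]. Others reduce the volume of a set containing the solution [12, 13, 14]. The best of these need far fewer planes than Algorithm B, whose constants are large and for which no practical claim is made.

Several of the devices below are borrowed. Constraints were sampled at random by CLARKSON [15], and gradients by BURKE-LEWIS-OVERTON [16]. The growth of a determinant under rank-one additions is a familiar measure of progress [17]. The triangular matrix of § 7 and its logarithm are classical [18, 19], its approximation in low rank occurs in [20], and triangular patterns govern the best-response algorithms of [21].

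**§ 2. Nomenclature.** The inner product is written $[u,v]$, and arithmetic is exact. The function $F$ is convex and finite on $E_n$, and $p=\min_K F$. A *support plane* at $x$ is an affine function $\ell\le F$ with $\ell(x)=F(x)$. At almost every $x$ it is unique, and it is then written $\ell_x$. The letter $M$ denotes a bound for the norms of the gradients of the support planes at points of $K$, and $R$ denotes the radius of a ball containing $K$.

An *averaging method* begins with finitely many points of $K$. Let $H_k$ be the convex hull of these and of $z_1,\dots,z_k$. In cycle $k\ge1$ the method takes a finite, non-zero number of support planes at points of $H_{k-1}$. It forms the maximum $F_k$ of all planes taken so far, and receives a point $z_k$ minimizing $F_k$ on $K$. Its answer after $k$ cycles is a point of $H_k$. The numbers $s_k=F_k(z_k)$ satisfy $s_1\le s_2\le\dots\le p$.

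We write $d=n+1$ and $\hat x=(x,1)\in E_d$. The standard normal measure on $E_d$ is $\nu$, and the standard normal distribution function is $\Phi$. The letters $\gamma,\gamma_j$ denote independent standard normal variables. Recall that $\Pr\{|\gamma|\ge r\}\le e^{-r^2/2}$.

**§ 3. Lemmas.** Three published results are needed.

*A.* Let $Y,Y_1,\dots,Y_P$ be independent, identically distributed random vectors in $E_v$. Let $0<\delta,\beta<1$ and
$$P\ge\max\Big\{\frac4\delta\log_2\frac2\beta,\ \frac{8v}\delta\log_2\frac{13}\delta\Big\}.$$
Then, with probability at least $1-\beta$, every $c\in E_v$ satisfying $[c,Y_i]\le0$ for all $i$ also satisfies $\Pr_Y\{[c,Y]>0\}\le\delta$. This is [22, Theorem 2.1] for homogeneous half-spaces.

*B.* If $\nu(C)\ge\Phi(a)$ and $h>0$, then the open $h$-neighborhood of $C$ has measure at least $\Phi(a+h)$. See [23].

*C.* There is an absolute constant $A$ with the following property. Given $m\ge2$ vectors of a Euclidean space, $0<\zeta<1$, and $v\ge A\zeta^{-2}\ln m$, some linear map into $E_v$ multiplies the squared norm of each by a factor between $1-\zeta$ and $1+\zeta$. See [24].

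**§ 4. Lemma.** Let $C\subset E_d$ be convex, with $\nu(C)\ge\Phi(a)$ and $a>0$. Then $0\in C$, and $\nu(tC)\ge\Phi(ta)$ for $t>1$. (Compare [25].)

*Proof.* If $y\notin C$, then $C$ lies in a closed half-space whose boundary passes through $y$, whence $\nu(C)\le\Phi(\|y\|)$. Thus $C$ contains the open ball of radius $a$ about $0$. Therefore $tC=C+(t-1)C$ contains the open $(t-1)a$-neighborhood of $C$, and § 3B applies.

**§ 5. Lemma.** Let $Q$ be positive definite, $[u,Q^{-1}u]=1/100$, $r>0$, and $q=e^{-r^2/2}$. Let $X$ have a normal law $\mu$ with covariance $r^{-2}Q$. Let $\mu'$ be the law of $X+(1+\gamma/r)u$, where $\gamma$ is independent of $X$. Then for every Borel set $B$,
$$\mu'(B)\le q^{-1/4}\mu(B)+q .$$

*Proof.* Choose affine coordinates in which $\mu=\nu$ and the vector $u$ is $(r/10,0,\dots,0)$. The two laws differ only in the first coordinate $y$. Under $\mu'$ we have $y=r/10+\sqrt{1.01}\,g$, with $g$ standard normal, and
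$$\frac{d\mu'}{d\mu}=1.01^{-1/2}\,e^{(y^2-g^2)/2}.$$
If $|g|\le r$, then
$$y^2-g^2=\frac{r^2+g^2}{100}+\frac{\sqrt{1.01}}5\,rg\le\frac{r^2}4,$$
so that the density is at most $q^{-1/4}$. The set where $|g|>r$ has $\mu'$-measure at most $q$.

**§ 6. Lemma.** Let $x_k$ $(k\in\mathbb Z)$ be points of $E_n$ such that only finitely many differences $x_k-x_{k-1}$ are non-zero. Let $L\ge1$, and put
$$y_k=\sum_{j=1}^L j^{-2}(2x_k-x_{k+j}-x_{k-j}).$$
Then $\sum\|y_k\|^2\le\pi^2\sum\|x_k-x_{k-1}\|^2$.

*Proof.* The finite sums $Y(\omega)=\sum y_ke^{ik\omega}$ and $D(\omega)=\sum(x_k-x_{k-1})e^{ik\omega}$ satisfy
$$(1-e^{i\omega})Y(\omega)=W(\omega)D(\omega),\qquad W(\omega)=\sum_{j=1}^L\frac{2(1-\cos j\omega)}{j^2}.$$
Let $\theta=|\omega|/2\le\pi/2$. Extending the last sum to infinity gives
$$0\le W(\omega)\le\pi|\omega|-\frac{\omega^2}2=2\pi\Big(\theta-\frac{\theta^2}\pi\Big)\le2\pi\Big(\theta-\frac{\theta^3}6\Big)\le2\pi\sin\theta=\pi|1-e^{i\omega}|.$$
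Parseval's identity completes the proof.

**§ 7. Lemma.** Let $N\ge2$ and $\kappa=1+(1+\ln N)/\pi$.

(i) There exist in $E_{N+1}$ a basis $a_0,\dots,a_N$ and vectors $h_0,\dots,h_N$, all of squared norm at most $\kappa$, such that
$$[h_k,a_j]=1\quad(j\le k),\qquad[h_k,a_j]=0\quad(j>k).$$

(ii) There is an absolute constant $A_1$ such that, if $v\ge A_1\ln^3N$, these equations can be satisfied within $1/100$ by vectors of $E_v$ of squared norm at most $2\kappa$.

*Proof.* We use the square root of the triangular matrix, as in [26]. Let $b_i=4^{-i}\binom{2i}i$ be the Taylor coefficients of $(1-t)^{-1/2}$. Then $\sum_{i=0}^m b_ib_{m-i}=1$, and $b_i^2\le1/(\pi i)$ for $i\ge1$. With $e_0,\dots,e_N$ orthonormal, put
$$a_j=\sum_{i=j}^N b_{i-j}e_i,\qquad h_k=\sum_{i=0}^k b_{k-i}e_i.$$
This gives (i). For (ii), apply § 3C with $\zeta=1/(100\kappa)$ to the vectors $a_j$, $h_k$ and $h_k\pm a_j$. By polarization, each inner product changes by at most $\zeta\kappa$.

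**§ 8. Algorithm A.** Begin with a point $x_0\in K$. In cycle $k$, take a support plane $\ell_{k-1}$ at $x_{k-1}$. Let $z_k$ minimize $F_k=\max(\ell_0,\dots,\ell_{k-1})$ on $K$. Select $t_k\in(0,1]$ and put
$$x_k=(1-t_k)x_{k-1}+t_kz_k .$$

The choice $t_k=1$ is the undamped method, and a constant $t_k$ is the rule of [5]. In the rule of [4], the best point so far replaces $x_{k-1}$ in the last formula. A *deterministic rule* computes $t_k$ from $K$, $x_0$, an a priori bound $M$, and the planes and points obtained so far.

By the *exact line search* we mean the version in which $x_k$ minimizes $F$ on the part of the ray from $x_{k-1}$ through $z_k$ that lies in $K$, and all support planes at $x_k$ are then adjoined. This is the step of [1, § 25], except that here no plane is discarded.

**§ 9. Theorem.** Let Algorithm A be run for $N$ cycles with the constant step $1/L$, where $L=\lfloor N/\ln^2N\rfloor$. Then, however the planes and the minimizing points are chosen,
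$$\min_{k<N}F(x_k)-s_N\le(\pi+o(1))\frac{MR}{\ln N}\qquad(N\to\infty).$$
The term $o(1)$ depends on $N$ alone.

*Proof.* Place the origin at the center of the ball containing $K$. Take $N$ so large that $2\le L\le N/2$, and put $\alpha=1/L$. For $k<N$, let $g_k$ be the gradient of $\ell_k$ and let $\Delta_k=F(x_k)-s_N$. Write $\Delta=\min\Delta_k$. Since $\ell_k(z_j)\le s_N$ for $k<j\le N$, we have $0\le\Delta_k\le2MR$.

Let $L\le k\le N-L$ and $1\le j\le L$. The recursion for the $x$'s and the inequality $\ell_k\le F$ give, respectively,
$$\ell_k(x_{k+j})-s_N\le(1-\alpha)^j\Delta_k,\qquad\ell_k(x_{k-j})-s_N\le\Delta_{k-j}.$$
Consequently
$$[g_k,\,2x_k-x_{k+j}-x_{k-j}]\ge\big(1-(1-\alpha)^j\big)\Delta+\Delta_k-\Delta_{k-j}.\tag{1}$$

Divide (1) by $j^2$, and sum over $j$ and over the $N'=N-2L+1$ values of $k$. For fixed $j$, the sum of $\Delta_k-\Delta_{k-j}$ telescopes and is at least $-2MRj$. Moreover
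$$\sum_{j=1}^L\frac{1-(1-\alpha)^j}{j^2}\ge\sum_{j=1}^L\Big(\frac\alpha j-\frac{\alpha^2}2\Big)\ge\alpha\ln L .$$
Extend the sequence by $x_k=x_0$ for $k<0$ and $x_k=x_N$ for $k>N$, and define $y_k$ as in § 6. We obtain
$$N'\alpha\Delta\ln L-2MR(1+\ln L)\le\sum_{k=L}^{N-L}[g_k,y_k]\le\pi M\Big(N'\sum_{k=1}^N\|x_k-x_{k-1}\|^2\Big)^{1/2}.\tag{2}$$

Summation of the identity
$$\frac{1-\alpha}\alpha\|x_k-x_{k-1}\|^2=(1-\alpha)\|x_{k-1}\|^2+\alpha\|z_k\|^2-\|x_k\|^2$$
shows that the last sum in (2) is at most $\alpha^2R^2(N+L)/(1-\alpha)$. Hence
$$\Delta\le\frac{MR}{\ln L}\left(\pi\sqrt{\frac{N+L}{(1-\alpha)N'}}+\frac{2L(1+\ln L)}{N'}\right).$$
The expression in parentheses tends to $\pi$, and $\ln L/\ln N\to1$. Q.E.D.

**§ 10. Theorem.** For each $N\ge2$ there exist a simplex $K\subset E_{N+1}$, a vertex of $K$, and a polyhedral $F$ with the following property. For every averaging method begun at that vertex, and however ties are broken,
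$$F(x)-p\ge\frac{\pi MR}{\ln N+5}\qquad(x\in H_N).$$

*Proof.* Take the vectors of § 7 (i), and put $a_{N+1}=0$. Let $K_k$ be the convex hull of $a_0,\dots,a_k$, and let $K=K_{N+1}$. Let $\varphi$ be the linear function with $\varphi(a_j)=j-N-1$. For small $\eta>0$ define
$$F(x)=\max_{0\le i\le N}\big([h_i,x]-\eta i\big)+\eta\varphi(x).$$
Begin at $a_0$, and suppose that $H_{k-1}\subset K_{k-1}$, where $k\le N$. On $K_{k-1}$ we have $[h_i,x]=1$ for all $i\ge k-1$, so only terms with $i\le k-1$ can attain the maximum. Each plane taken so far is therefore a convex combination of those terms, plus $\eta\varphi$. Its values at $a_k,\dots,a_{N+1}$ are strictly increasing.

A transfer of barycentric weight from any $a_j$, $j>k$, to $a_k$ thus lowers $F_k$ strictly. Hence $z_k\in K_k$, and by induction $H_N\subset K_N$.

On $K_N$ we have $F\ge1-(2N+1)\eta$, whereas $F(0)=0$. We may take $R=\sqrt\kappa$ and $M=\sqrt\kappa+\eta\|\varphi\|$. Since $\pi\kappa<\ln N+5$, a sufficiently small $\eta$ gives the assertion.

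**§ 11. Theorem.** There is an absolute constant $c>0$ with the following property. Let $2\le N\le\exp(cn^{1/3})$, and let Algorithm A be governed by a deterministic rule or by the exact line search. Then there exist a polytope $K\subset E_n$ with at most $N+1$ vertices, a point $x_0\in K$, and a polyhedral $F$ such that each of $F_1,\dots,F_N$ has exactly one minimizing point on $K$, and
$$F(x_k)-p\ge\frac{cMR}{\ln N}\qquad(0\le k<N).$$
The values $F(x_k)$, $k<N$, decrease strictly, so the conclusion also holds when steps are taken from the best point so far.

*Proof.* The proof is in four parts.

(1) *The polytope.* For $c$ small, § 7 (ii) supplies vectors $a_j,h_j\in E_{n-1}$. Put $h_{-1}=0$, $c_0=1$, and $c_j=100^{\,j-N-1}$ for $1\le j\le N$. Let $K$ be the convex hull of the points $z_j=(a_j,c_j)$, $0\le j\le N$. The notation anticipates that these will be the minimizing points. Let $x_0=z_0$, and let $\ell_0$ be the last coordinate.

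Consider first a deterministic rule. We construct affine functions $\ell_k$ and numbers $1=v_0>v_1>\dots>v_{N-1}>\tfrac12$ such that, with $F_{k+1}=\max(\ell_0,\dots,\ell_k)$:

(a) $F_{k+1}(x_k)=\ell_k(x_k)=v_k$, and $\ell_k(x_j)<v_k$ for $j<k$;

(b) $\ell_k(z_j)\le c_j$ for $j>k$;

(c) the minimum of $F_{k+1}$ on $K$ is $c_{k+1}$, and it is attained only at $z_{k+1}$.

These statements hold for $k=0$.

(2) *The next plane.* Let $1\le k<N$. The rule furnishes $t_k$ and $x_k$. Since $F_k(x_{k-1})=v_{k-1}$ and $F_k(z_k)=c_k$, we have $F_k(x_k)<v_{k-1}$. Choose $v_k$ with
$$\max\{F_k(x_k),\tfrac12\}<v_k<v_{k-1}.$$
Write $x_k=\sum_{j\le k}\omega_jz_j$ with the convex weights given by the recursion. Choose $m\in\{0,\dots,k\}$ so that $\sum_{j<m}\omega_j\le\frac12$ and $\sum_{j>m}\omega_j\le\frac12$. For $x=(a,c')\in E_{n-1}\times E_1$, put
$$\psi(x)=[\,3h_k+h_{k+1}-h_m-h_{m-1},\ a-a_{k+1}\,].$$
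Then $\psi(z_{k+1})=0$. Within an error of $0.12$, the other values $\psi(z_j)$ are
$$1\quad(j<m),\qquad2\quad(j=m),\qquad3\quad(m<j\le k),\qquad-1\quad(j>k+1).$$
In particular, $1.38\le\psi(x_k)\le2.62$. Define
$$\ell_k=c_{k+1}+b\,\psi,\qquad b=\frac{v_k-c_{k+1}}{\psi(x_k)}\in(0,1).$$

(3) *Verification.* Statement (b) and the equalities in (a) are immediate. If $j<m$, then $\psi(x_j)\le1.12<\psi(x_k)$. If $m\le j<k$, write $x_k=\theta x_j+(1-\theta)y$, where $\theta<1$ and $y$ is a convex combination of $z_{j+1},\dots,z_k$. Since $\psi(y)\ge2.88>\psi(x_k)$, we again get $\psi(x_j)<\psi(x_k)$. This proves (a).

By (b) for the indices up to $k$, we have $F_{k+1}(z_{k+1})=c_{k+1}$. Suppose that a convex combination $y=\sum\theta_jz_j$ has $F_{k+1}(y)\le c_{k+1}$. Put $\theta_-=\sum_{j\le k}\theta_j$ and $\theta_+=\sum_{j>k+1}\theta_j$. From $\psi(y)\le0$ we get $0.88\,\theta_-\le1.12\,\theta_+$, so $\theta_-\le2\theta_+$. Thus
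$$0\ge\ell_0(y)-c_{k+1}\ge(99\theta_+-\theta_-)c_{k+1}\ge97\,\theta_+c_{k+1}.$$
Hence $\theta_+=\theta_-=0$, which proves (c).

(4) *Conclusion.* Let $F=F_N$. At $x_k$, $k<N$, the earlier planes lie below $v_k$ by its choice, and the later ones lie below $v_k$ by (a). So $\ell_k$ is the only support plane of $F$ at $x_k$, and the algorithm applied to $F$ reproduces the construction. We have $F(x_k)>\frac12$ and $p=c_N=1/100$. One may take $M=6\sqrt{2\kappa}$ and $R=\sqrt{2\kappa+1}$, so $MR=O(\ln N)$.

For the exact line search, modify part (2) by choosing $t_k\in(0,1)$ so small that $F_k(x_k)>\frac12$, and putting $v_k=F_k(x_k)$. Statements (a), (b), (c) and the equality $F(x_k)=v_k$ are unaffected.

Some earlier plane now equals $v_k$ at $x_k$ and is at most $c_k$ at $z_k$, so it decreases strictly along the ray. By (a), $\ell_k$ increases strictly along the ray. Therefore $x_k$ is the only minimizing point of $F$ on the ray. No later plane is active at $x_k$, so adjoining all support planes there yields exactly $F_{k+1}$. Q.E.D.

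**§ 12. Algorithm B.** The construction of § 11 places a new plane at the very point where the trajectory arrives. Algorithm B guards against this by sampling a cloud of possible trajectories. Its step is kept so short that the new cloud overlaps the old.

Begin with affinely independent points $z_{-n},\dots,z_0$ of $K$. Let $x_0$ be their centroid, $U$ the largest value of $F$ among them, and $V$ the ratio of the volume of $K$ to that of their convex hull. Fix $\beta\in(0,1)$ and put
$$q=(200d)^{-8/3},\qquad r=\sqrt{2\ln(1/q)},\qquad\rho=\frac{400d}{400d+1},$$
$$P_k=\left\lceil\frac1{dq}\max\Big\{4\log_2\frac{4k^2}\beta,\ 8(d+1)\log_2\frac{13}{dq}\Big\}\right\rceil=O\big(n^3+n^2\log(k/\beta)\big).$$
Each point $z_j$ carries a *weight* $w_j$ and a *spread* $\sigma_j$. For the starting points both are initially $1$. Cycle $k\ge1$ has three steps.

(a) Take a support plane at $x_{k-1}$. Then make $P_k$ independent drawings of the numbers
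$$\xi_j=w_j+\sigma_j\gamma_j/r\qquad(j<k).$$
Reject a drawing if some $\xi_j\le0$. For each other drawing, take a support plane at $\sum\xi_jz_j/\sum\xi_j$.

(b) Let $z_k$ be any point minimizing $F_k$ on $K$, and let $s_k=F_k(z_k)$.

(c) With $Q=\sum_{j<k}\sigma_j^2\,\hat z_j\hat z_j^{\,T}$, put
$$w_k=\sigma_k=\tfrac1{10}\,[\hat z_k,Q^{-1}\hat z_k]^{-1/2}.$$
Then multiply every $\sigma_j$, $j\le k$, by $\rho$. Put
$$\tau_k=\sum_{j\le k}w_j,\qquad x_k=\frac1{\tau_k}\sum_{j\le k}w_jz_j .$$

This is an averaging method. As in Algorithm A, we have $x_k=(1-t_k)x_{k-1}+t_kz_k$, now with $t_k=w_k/\tau_k$.

**§ 13. Starting Procedure for Algorithm B.** If $K$ has interior points, then $2n$ minimizations of linear functions on $K$ yield starting points with $V\le2^nn!$, and hence $V^{1/d}\le2n$. The device is essentially that of [27].

Take any $z_0\in K$. For $i=1,\dots,n$, choose $c_i\ne0$ orthogonal to $z_{-j}-z_0$ for $1\le j<i$, and let $z_{-i}$ maximize $|[c_i,x-z_0]|$ on $K$. Then $K$ lies in the parallelepiped
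$$\{x:\ |[c_i,x-z_0]|\le|[c_i,z_{-i}-z_0]|,\ 1\le i\le n\}.$$
The matrix $([c_i,z_{-j}-z_0])$ is triangular with non-zero diagonal. The volume of the parallelepiped is therefore $2^n|\det(z_{-j}-z_0)|$, which is $2^nn!$ times that of the simplex.

**§ 14. Theorem.** Put $\varepsilon_k=6V^{1/d}e^{-k/(500d)}$. With probability at least $1-\beta$, Algorithm B satisfies, for all $k\ge1$,
$$s_k\le p\le F(x_k)\le s_k+\varepsilon_k(U-s_k).\tag{i}$$
For $0<\varepsilon\le\frac12$, the gap is thus at most $\varepsilon(U-s_1)$ after $O(n\log(1/\varepsilon)+\log V)$ cycles. With the start of § 13, this is $O(n\log(n/\varepsilon))$.

More generally, let step (b) be replaced by any selection of a point $z_k\in K$ and a number $s_k$ such that $\ell(z_k)\le s_k$ for every plane $\ell$ taken in cycle $k$. The selection may depend on past drawings but not on future ones. Then, with probability at least $1-\beta$,
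$$F(x_k)-\lambda\le\varepsilon_k\max(U-\lambda,0)\tag{ii}$$
for all $k\ge1$ and all $\lambda\ge\max(s_1,\dots,s_k)$.

*Proof.* Statement (i) is the case $\lambda=s_k$ of (ii), since in Algorithm B we have $s_1\le\dots\le s_k\le p\le U$.

Let $Q_k$ be the matrix $\sum_{j\le k}\sigma_j^2\hat z_j\hat z_j^{\,T}$ at the end of cycle $k$, and let $Q_0$ be its initial value. Put $m_k=\sum_{j\le k}w_j\hat z_j=\tau_k\hat x_k$ and $u_k=w_k\hat z_k$. Then
$$m_k=m_{k-1}+u_k,\qquad Q_k=\rho^2\big(Q_{k-1}+u_ku_k^T\big),\qquad[u_k,Q_{k-1}^{-1}u_k]=\tfrac1{100}.$$
Let $\mu_k$ be the normal law on $E_d$ with mean $m_k$ and covariance $r^{-2}Q_k$. It is non-degenerate. Given the earlier cycles, each vector $\sum\xi_j\hat z_j$ drawn in cycle $k$ has law $\mu_{k-1}$. The remainder of the proof is in five parts.

(1) *The total weight grows geometrically.* We have
$$\frac{\det Q_k}{\det Q_{k-1}}=1.01\,\rho^{2d}\ge1.01\,e^{-1/200}\ge e^{1/250}.$$
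Any $d$ of the points $z_j$ span a simplex, possibly degenerate, in $K$. The determinant of the corresponding $\hat z_j$ is therefore at most $V(\det Q_0)^{1/2}$ in modulus. Apply the Cauchy–Binet formula, with $J$ ranging over sets of $d$ indices, and use $\sigma_j\le w_j$:
$$e^{k/250}\le\frac{\det Q_k}{\det Q_0}\le V^2\sum_J\prod_{j\in J}w_j^2\le V^2\Big(\frac{\tau_k^d}{d!}\Big)^2\le V^2\Big(\frac{e\tau_k}d\Big)^{2d}.$$
It follows that $2d/\tau_k\le\varepsilon_k$.

(2) *Few drawings are rejected.* In cycle $k$ we have $w_j/\sigma_j\ge1$ for the $d$ starting points, and $w_j/\sigma_j=\rho^{-(k-j)}$ for $1\le j<k$. Also $\rho^{-2i}\ge1+i/(200d)$ and $\ln(1/q)\ge10$. The probability of rejection is therefore at most
$$dq+\sum_{i\ge1}q^{\,1+i/(200d)}\le dq+\frac{200\,dq}{\ln(1/q)}\le21\,dq .$$

(3) *Few unsampled planes exceed $s_k$ at $z_k$.* Define
$$D_k=\{\tau\hat x:\ \tau>0,\ x\in K,\ F\text{ is differentiable at }x,\ \ell_x(z_k)\le s_k\}.$$
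Condition on the cycles before the $k$-th. With each drawing associate a vector $Y\in E_{d+1}$ as follows. If the drawing is rejected, let $Y=0$. Otherwise its point is almost surely one of differentiability, with plane $[g,\cdot\,]+b$, and we let $Y=(g,b,1)$.

The vector $c=(z_k,1,-s_k)$ satisfies $[c,Y]\le0$ for all $P_k$ drawings. Apply § 3A with $\delta=dq$, and with $\beta/(2k^2)$ in place of $\beta$. That lemma holds for all $c$ at once, so it does not matter that $z_k$ depends on the drawings. Together with part (2), it shows that with probability at least $1-\beta/(2k^2)$,
$$\mu_{k-1}(E_d\setminus D_k)\le22\,dq .\tag{iii}$$
With probability at least $1-\beta$, then, (iii) holds for every $k$. Fix a run for which this is so. From here on the $z_k$, $s_k$, $D_k$ and $\mu_k$ are fixed, and the random vectors which appear serve only to compute measures.

(4) *One convex set carries most of every $\mu_k$.* Fix $N\ge1$ and $\lambda\ge\max(s_1,\dots,s_N)$. Put
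$$C=\{\tau\hat x:\ \tau>0,\ x\in K,\ \tau(F(x)-\lambda)\le2d\max(U-\lambda,0)\}.$$
This set is convex, because $\tau\hat x\mapsto\tau(F(x)-\lambda)$ is a convex function on the cone over $K$. We claim that
$$\mu_k(C)\ge\Phi(1)\qquad(0\le k\le N).$$

If the $d$ starting coefficients $1+\gamma_j/r$ all lie in $(0,2)$, the resulting vector belongs to $C$. Thus $\mu_0(C)\ge1-dq\ge\Phi(1)$.

Assume the claim for $k-1$. Let $X$ have law $\mu_{k-1}$, let $\xi=1+\gamma/r$ be independent of $X$, and let $\mu'$ be the law of $X'=X+\xi u_k$. Suppose that
$$X=\tau\hat x\in C,\qquad\xi\ge0,\qquad X'=\tau'\hat x'\in D_k .$$
Since $\ell_{x'}$ is affine, $\ell_{x'}\le F$, and $\ell_{x'}(z_k)\le s_k\le\lambda$, we have
$$\tau'\big(F(x')-\lambda\big)=\tau\big(\ell_{x'}(x)-\lambda\big)+\xi w_k\big(\ell_{x'}(z_k)-\lambda\big)\le\tau\big(F(x)-\lambda\big).$$
Hence $X'\in C$.

Now $\Pr\{\xi<0\}\le q$. By § 5 and (iii), $\mu'(E_d\setminus D_k)\le22\,dq^{3/4}+q$. Therefore
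$$\mu'(C)\ge\Phi(1)-23\,dq^{3/4}=\Phi(1)-\frac{23}{40000\,d}.$$
The normal density exceeds $0.24$ on $[0,1]$, so
$$\Phi(1)-\Phi(\rho)\ge\frac{0.24}{401\,d}>\frac{23}{40000\,d}.$$
Thus $\mu'(C)\ge\Phi(\rho)$.

The law $\mu'$ is normal with mean $m_k$, and $\mu_k$ is its image under contraction about $m_k$ in the ratio $\rho$. In affine coordinates in which $\mu'=\nu$, § 4 gives $\mu_k(C)=\nu(\rho^{-1}C)\ge\Phi(1)$. The claim is proved.

(5) *Conclusion.* By § 4, the set $C$ contains the mean $\tau_N\hat x_N$ of $\mu_N$. Hence
$$F(x_N)-\lambda\le\frac{2d}{\tau_N}\max(U-\lambda,0),$$
and part (1) gives (ii). Q.E.D.

**§ 15. Example.** Let $2\le n\le N$ and $\varepsilon=4^{-N/n}/16$. We exhibit a problem on $K=[0,1]^n$ and a starting simplex with $\log V=O(N\log n)$ for which every averaging method has
$$F(x)-p\ge\varepsilon(U-p)\qquad(x\in H_N).$$
By § 14 (ii) with $\lambda=p$, Algorithm B passes this accuracy in $O(N\log n)$ cycles, with probability at least $1-\beta$. The bound $O(n\log(1/\varepsilon)+\log V)$ is therefore best possible within a factor of order $\log n$, however many planes are taken in a cycle.

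Write $x=(x^1,\dots,x^n)$. For any integer $k$, let $x^{(k)}$ be that one of $x^1,\dots,x^{n-1}$ whose index is congruent to $k$ modulo $n-1$. Put
$$a_k=\tfrac12(1-1/n)^k,\qquad b_k=(2n)^{(k-N)/(n-1)},\qquad\eta=a_N/(4n),$$
$$f_0=x^n,\qquad f_k=a_k\big(1-x^{(k)}/b_k\big)\quad(k\ge1),\qquad F=\max_{0\le k\le N}f_k+\eta\sum_{i<n}x^i .$$
The plane supplied at a point is one of the pieces of $F$ active there. The boxes
$$B_k=\{x\in K:\ x^{(j)}\le b_j\text{ for }k-n<j<k\}\qquad(1\le k\le N)$$
increase with $k$. Start from a corner simplex of the box $B_1\cap\{x^n\ge\frac12\}$. Then $V\le2\,n!\,(2n)^{N+n}$, and only the piece of index $0$ is active on this simplex.

*Proof.* On $B_k$ we have $x^{(k)}\le b_k/(2n)$. Hence, for $j>k$,
$$f_k\ge a_k\big(1-\tfrac1{2n}\big)>a_{k+1}\ge f_j,$$
so only pieces of index at most $k$ are active on $B_k$.

Suppose that $F_k$ is formed from pieces of index less than $k$, including that of index $0$. If $x\in K$ has $x^{(j)}>b_j$ for some $j$ with $k-n<j<k$, lower that coordinate to $b_j$. Those $f_i$ with $i<k$ which involve it remain at most $0\le f_0$, while the term in $\eta$ decreases. Thus every minimizing point of $F_k$ lies in $B_k$.

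By induction, $H_N\subset B_N$, where $F\ge a_N/2$. On the other hand, $0\le p\le F(1,\dots,1,0)\le a_N/4$ and $U\le2$. Finally $a_N\ge\frac12\,4^{-N/n}$, which gives the assertion.

**§ 16. Remark.** Since § 14 (ii) refers only to the planes of the current cycle, all older planes may be discarded. The lower bound is then $\max(s_1,\dots,s_k)$.

The same statement covers the constrained problem of [1, § 21] within a compact set $K$. Let $G$ be a second finite convex function, and let $F$ be minimized on the non-empty set $\{x\in K:G(x)\le0\}$. At each sampled point take planes of both $F$ and $G$. Let $z_k$ minimize $F_k$ on the part of $K$ where all planes of $G$ taken so far are non-positive. The values $s_k=F_k(z_k)$ are non-decreasing lower bounds for the constrained minimum.

Apply § 14 (ii) once to $F$, and once to $G$ with $0$ in place of $s_k$ and $\lambda$. With probability at least $1-2\beta$, for all $k$,
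$$F(x_k)-s_k\le\varepsilon_k\max(U-s_k,0),\qquad G(x_k)\le\varepsilon_k\max\{0,G(z_{-n}),\dots,G(z_0)\}.$$
No point with $G<0$ need exist.

**§ 17. Approximation in $C(T)$.** Let $T$ be a compact metric space, let $f_1,\dots,f_n\in C(T)$ be linearly independent, and let $g\in C(T)$ have $\|g\|=1$. It is desired to minimize
$$F(x)=\Big\|\sum x^if_i-g\Big\|.$$
After a change of basis, there are points $\theta_1,\dots,\theta_n\in T$ with $f_i(\theta_j)=\delta_{ij}$. Put $\Lambda=\max\|f_i\|$ and $K=[-2,2]^n$. Start from the origin and the unit vectors divided by $\Lambda$. Then $U\le2$ and $V=(4\Lambda)^nn!$.

A support plane at $x$ is given by the signed residual at a point of $T$ where the residual of $x$ is greatest in modulus. Let $S_k$ consist of $\theta_1,\dots,\theta_n$ and all such points found in the first $k$ cycles. Let $z_k$ be the coefficient vector of *any* best approximation to $g$ on the finite set $S_k$, and let $s_k$ be its deviation on $S_k$. Since $s_k\le1$, we have $z_k\in K$.

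By § 14 (ii), with probability at least $1-\beta$, for all $k$,
$$s_k\le\inf_{x\in E_n}F(x)\le F(x_k)\le s_k+48\,n\Lambda\,e^{-k/(500(n+1))}.$$
Thus a weighted mean of $O(n\log(n\Lambda/\varepsilon))$ discrete Tchebycheff approximations and the starting points solves the continuous problem within $\varepsilon$. The count depends on no modulus of continuity, and the Haar condition is not required.
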